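# Nearly Tight Preprocessing Bounds for Real-time Topic-aware Influence Maximization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In topic-aware influence maximization, each item is a mixture of topics and needs its own seed set. Chen, Lin and Yang showed that preprocessing answers such queries in real time with ratio $(1-1/e)/(c\,s\,\mu_{\max})$ for items with $s$ topics, provided the influence spread is $c$-sub-additive. We obtain ratio $1-1/e-\varepsilon$ on every network with one table lookup, and we study how large the table must be. In the linear threshold model on $n$ nodes, $\tilde\Theta(n^{(s-1)/3})$ stored seed sets are sufficient and necessary. In the independent cascade model on graphs of depth $h$, the answer is $\tilde\Theta(h^{s-1})$. The lower bounds hold for every constant ratio. Our main tool is a cube-root bound on the relative sensitivity of linear threshold spread, valid on all directed graphs.

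## 1 Introduction

Influence maximization asks for $k$ seed nodes of a social network from which a random diffusion reaches as many nodes as possible in expectation [2]. Who influences whom depends on what is being spread. The topic-aware independent cascade (TIC) and linear threshold (TLT) models [3] therefore give each of $d$ topics its own edge parameters $p_i$. An item with topic mixture $\lambda$ spreads with parameters $\sum_i\lambda_ip_i$. When many items arrive, one would like to process the network once and then answer each item without looking at the graph.

Chen, Lin and Yang [1] proposed two algorithms of this kind, presented for TIC and also applicable to TLT. Best Topic Selection (BTS) returns a seed set precomputed for a single topic. Suppose the spread $\sigma$ is *$c$-sub-additive*, meaning
$$\sigma\Big(S,\sum_i\lambda_ip_i\Big)\le c\sum_{i:\lambda_i>0}\sigma(S,\lambda_ip_i).$$
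Then BTS has ratio $(1-1/e)/(c\,s\,\mu_{\max})$ on items with $s$ topics, where $\mu_{\max}$ measures a rounding loss. Their second algorithm, Marginal Influence Sort (MIS), is analyzed when the topics occupy disjoint parts of the network. Neither result gives a constant ratio in general. For example, two consecutive edges of different topics followed by a large star already force $c=\Omega(n)$.

In this paper we remove the assumption and all three losses $c$, $s$ and $\mu_{\max}$. We do so by storing seed sets for mixed items as well as for single topics. A fine enough grid of mixtures clearly works, so the question is how many seed sets are needed. We know of no published worst-case bound, although the perturbation lemma of Chen et al. [6] combined with a standard geometric grid gives $\tilde O(n^{s-1})$. Our bounds are below. Here $d$, $s$ and $\varepsilon$ are fixed, and tildes hide powers of $\log n$.

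| Networks | Sufficient for ratio $1-1/e-\varepsilon$ | Necessary for any constant ratio |
|---|---|---|
| TLT, $n$ nodes | $\tilde O(n^{(s-1)/3})$ | $\Omega(n^{(s-1)/3})$ |
| TIC, depth $h$ | $\tilde O(h^{s-1})$ | $\Omega(h^{s-1})$ |
| TIC, $n$ nodes | $\tilde O(n^{(s-1)/2})$ | $\tilde\Omega(n^{(s-1)/4})$ |

Compared with earlier work, our contributions are as follows.

(a) We show that a relative change of $\delta$ in the mixture changes the logarithm of TLT spread by only $\tilde O(\delta n^{1/3})$. This holds even when the graph has cycles (Section 3).

(b) We obtain ratio $1-1/e-\varepsilon$ in both models, for all items simultaneously, with $O(s+k)$ online time (Section 4).

(c) We prove lower bounds that match in the first two rows of the table. The third row has a gap, which we leave open (Section 5.2).

(d) Our preprocessing costs more than that of BTS. We show that, under the Orthogonal Vectors hypothesis, the preprocessing exponent must grow with the number of topics for *any* real-time algorithm with a constant ratio (Section 5.3).

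## 2 Preliminaries

### 2.1 Diffusion models

Let $G=(V,E)$ be a directed graph with $n\ge3$ nodes and edge parameters $p(u,v)\in[0,1]$. We use the live-edge descriptions of the two models [2].

- In the *independent cascade* model, each edge $e$ is live independently with probability $p(e)$.
- In the *linear threshold* model, $\sum_up(u,v)\le1$ for every $v$. Each node $v$ independently makes at most one incoming edge live, choosing $(u,v)$ with probability $p(u,v)$.

A seed set $S$ *activates* the nodes reachable from it along live edges, and $\sigma(S,p)$ is their expected number. Seed sets are nonempty, so $1\le\sigma\le n$. The spread is monotone in $p$ and satisfies $\sigma(S,p)\le\sum_{u\in S}\sigma(\{u\},p)$. The graph has *depth* at most $h$, where $h\ge1$, if no simple directed path has more than $h$ edges.

### 2.2 Influence maximization

A set of at most $k$ seeds is *$\kappa$-approximate* if its spread is at least $\kappa$ times the largest spread of such a set. We use the following result of Tang, Xiao and Shi [7]. In both models, a $(1-1/e-\varepsilon)$-approximate set can be found with failure probability $\phi$ in expected time $O((n+|E|)\varepsilon^{-2}(k\log n+\log(1/\phi)))$.

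### 2.3 Topic-aware models

Each topic $i\in[d]$ has parameters $p_i$ that are admissible for the model. An *item* is a probability vector $\lambda\in[0,1]^d$. It is *$s$-sparse* if at most $s$ of its coordinates are nonzero, where $s\le d$. We write $p_\lambda=\sum_i\lambda_ip_i$ and $\sigma(S,\lambda)=\sigma(S,p_\lambda)$.

A query lists the nonzero coordinates of an item. Arithmetic operations, including logarithms and rounding, take unit time.

## 3 Sensitivity to the Topic Mixture

Two items $\lambda,\lambda'$ are *$\delta$-close* if $e^{-\delta}\lambda_i\le\lambda'_i\le e^\delta\lambda_i$ for all $i$. For a sufficiently large absolute constant $C_0$, put
$$
B=\begin{cases}C_0\,n^{1/3}\ln^{4/3}n&\text{in the TLT model,}\\ \min\{h,\,10\sqrt{n\ln n}\}&\text{in the TIC model with depth at most }h.\end{cases}
$$

**Theorem 3.1.** *If $\lambda,\lambda'$ are $\delta$-close and $0<\delta\le1$, then every seed set $S$ satisfies*
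$$|\ln\sigma(S,\lambda)-\ln\sigma(S,\lambda')|\le B\delta .$$

We move along the segment $\lambda(t)=(1-t)\lambda+t\lambda'$ and write a dot for the derivative in $t$. We have $|\dot\lambda_i|\le(e^\delta-1)\min\{\lambda_i,\lambda_i'\}\le2\delta\lambda_i(t)$. Hence
$$|\dot g|\le2\delta g\quad\text{for every linear form $g$ in $\lambda(t)$ with nonnegative coefficients.}\tag{1}$$
Since $\sum_i\lambda_i(t)=1$, this applies to $p(e)$, to $1-p(e)$ and, in the TLT model, to $1-\sum_up(u,v)$.

### 3.1 A switching inequality for the linear threshold model

Fix $p$, $S$ and a node $v\notin S$. Consider the Markov chain on $V\cup\{\bot\}$ that starts at $v$, is absorbed in $S\cup\{\bot\}$, and has transition probabilities
$$q(u,x)=p(x,u)\quad(x\in V),\qquad q(u,\bot)=1-\sum_{x\in V}p(x,u).$$
The *walk* is this chain, stopped also when it first repeats a node. It makes at most $n$ steps. A *run* is a complete outcome of the walk. A run *succeeds* if it ends in $S$, and *fails* otherwise. The walk has the same law as the process of following live edges backwards from $v$. Thus its success probability $f$ is the probability that $S$ activates $v$.

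For a sequence of states $\alpha$, let $w(\alpha)$ be the product of its transition probabilities and let $\alpha_*$ be its last entry. If $\beta$ starts at $\alpha_*$, then $\alpha\beta$ denotes the two sequences joined at that entry. A *history* is a sequence of distinct nodes of $V\setminus S$ starting at $v$. The walk visits a node $u\notin S$ with probability
$$\pi(u)=\sum_{\text{histories }\alpha:\ \alpha_*=u}w(\alpha).$$

Let $H(\alpha)$ be the success probability after history $\alpha$, and let $H(\alpha,x)$ be the success probability if the next state is $x$. With $u=\alpha_*$, define
$$D(\alpha)=\sum_{x,x'}q(u,x)\,q(u,x')\,\big(H(\alpha,x)-H(\alpha,x')\big)^+ .$$
This measures how much the next step matters. The following lemma says that steps from frequently visited nodes cannot matter much in total. It holds for any transition matrix $q$.

**Lemma 3.2.** *Summing over all histories,*
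$$\sum_\alpha w(\alpha)\,\pi(\alpha_*)\,D(\alpha)\le f\,\big(2+\ln(1/f)\big),$$
*where the right side is $0$ if $f=0$.*

*Proof.* If $f=0$, every term vanishes. Assume $f>0$.

*Step 1: forks.* Fix a history $\alpha$ ending at $u$. A *fork* at $\alpha$ is a pair $(\beta,\gamma)$ of sequences starting at $u$ such that

- $\alpha\beta$ is a successful run,
- $\alpha\gamma$ is a failed run, and
- $\gamma$ contains no node of $\beta$ other than $u$.

Give each node outside $\alpha\cup S$ one random pointer drawn from $q$, and give $u$ two pointers $x,x'$, all independently. Following pointers through $x$ and through $x'$ produces two continuations $\beta,\gamma$ of the walk. Given $x$ and $x'$, they succeed with probabilities $H(\alpha,x)$ and $H(\alpha,x')$. So $D(\alpha)$ is at most the probability that $\beta$ succeeds and $\gamma$ fails.

On this event $(\beta,\gamma)$ is a fork. Indeed, if $\gamma$ entered $\beta\setminus\{u\}$, it would follow $\beta$ into $S$. The two branches of a fork use different pointers, so a given fork occurs with probability $w(\beta)w(\gamma)$.

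It therefore suffices to bound the total weight $\sum w(\alpha)w(\alpha')w(\beta)w(\gamma)$ of the quadruples in which $\alpha,\alpha'$ are histories ending at a common node $u$ and $(\beta,\gamma)$ is a fork at $\alpha$. Write $\gamma=(u,y_1,\dots,y_m)$. The nodes $y_1,\dots,y_{m-1}$ are distinct and lie outside $\alpha\cup\beta\cup S$.

*Step 2: quadruples in which some $y_j$ lies on $\alpha'$.* Take the least such $j$ and let $\gamma_0=(u,y_1,\dots,y_j)$. Then $X=\alpha\beta$ is a successful run and $Y=\alpha'\gamma_0$ is a failed run. Among the entries of $Y$ other than its final one, $u$ is the last that lies on $X$. Hence $(X,Y)$ determines $(\alpha,\alpha',\beta,\gamma_0)$.

For fixed $\alpha$, the continuations $\gamma$ that extend $\gamma_0$ have total weight at most $w(\gamma_0)$. Successful runs have total weight $f$, and failed runs have total weight at most $1$. So these quadruples contribute at most $f$.

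*Step 3: the remaining quadruples.* Now pair the pieces the other way, setting $X=\alpha'\beta$ and $Y=\alpha\gamma$. Again $Y$ is a failed run, and $u$ is its last nonfinal entry that lies on $X$. Also $u$ occurs only once on $X$. Thus $(X,Y)$ determines the quadruple, and the contribution is at most the total weight of the distinct sequences $X$ that arise. These sequences may repeat nodes, so we need a further argument to bound their weight.

For a successful run $\eta=(\eta_0,\dots,\eta_l)$ and $j<l$, define a *loop at $\eta_j$* to be a sequence from $\eta_j$ to its first return to $\eta_j$ that avoids $S\cup\{\bot,\eta_0,\dots,\eta_{j-1}\}$. Let $r_j(\eta)$ be the total weight of these loops, and let $\rho(\eta)=\sum_jr_j(\eta)$.

Let $a$ be the first node of $\alpha'$ that lies on $\beta$. Following $\alpha'$ up to $a$ and then $\beta$ from $a$ gives a successful run $\eta$. If $a=u$, then $X=\eta$. Otherwise $X$ is $\eta$ with exactly one loop inserted at $a$. The sequences $X$ therefore have total weight at most
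$$\sum_\eta w(\eta)\big(1+\rho(\eta)\big).$$

Now insert an arbitrary finite sequence of loops at every $\eta_j$. The result is a trajectory of the Markov chain that is absorbed in $S$. Different choices of $\eta$ and of the loops give different trajectories, because $\eta_{j+1}$ is the entry after the last visit to $\eta_j$. Consequently
$$1\ \ge\ \sum_\eta w(\eta)\prod_j\sum_{i\ge0}r_j(\eta)^i\ \ge\ \sum_\eta w(\eta)e^{\rho(\eta)}.$$
Jensen's inequality for the distribution $w(\eta)/f$ gives $\sum_\eta w(\eta)\rho(\eta)\le f\ln(1/f)$. So Step 3 contributes at most $f+f\ln(1/f)$, and adding Step 2 proves the lemma. ∎

### 3.2 The cube-root bound

Let $z(u,x)\in[-1,1]$ satisfy $\sum_xq(u,x)z(u,x)=0$ for every $u$. Let $Z$ be the sum of $z$ over the steps of the walk, and let $A$ be the event that the walk succeeds.

**Lemma 3.3.** $\ |\mathbb E[Z\mathbf 1_A]|=O(n^{1/3}\ln^{4/3}n)\cdot(f+1/n)$, *with an absolute implied constant.*

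The idea is that there are few steps from rarely visited nodes, while Lemma 3.2 controls the other steps. Success may itself be rare, so we update the meaning of "rarely visited" as the walk proceeds.

*Proof.* Let $b=\lceil(n\ln n)^{2/3}\rceil$ and $J=\lceil2\log_2n\rceil$. We cut the walk into phases, the first of which starts at the history $(v)$.

Suppose a phase starts at history $\xi$. The remainder of the walk is a walk of the same kind, started at $\xi_*$, with the other nodes of $\xi$ merged into $\bot$. Its success probability is $H(\xi)$, and its values of $D$ agree with those of the original walk. Let $\pi_\xi$ be its visiting probabilities. A step of this phase from node $u$ is *light* if $\pi_\xi(u)<b/(2n)$, and *heavy* otherwise. After the $b$-th light step a new phase starts, unless the walk has stopped.

The phase of a step, and whether it is light, are determined before the step is taken. We split $Z$ into three parts.

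*Steps after phase $J$.* Given its start, a phase has at most $b/2$ light steps in expectation. By Markov's inequality, it is followed by another phase with probability at most $1/2$. So phase $J+1$ starts with probability at most $n^{-2}$. These steps contribute at most $1/n$ to $|\mathbb E[Z\mathbf 1_A]|$.

*Light steps of the first $J$ phases.* Their sum $Z_L$ consists of at most $Jb$ predictably selected martingale differences in $[-1,1]$. Azuma's inequality gives
$$\Pr\big[|Z_L|>2\sqrt{Jb\ln n}\,\big]\le2n^{-2}.$$
Since $|Z_L|\le n$, these steps contribute at most $2\sqrt{Jb\ln n}\,f+2/n$.

*Heavy steps of the first $J$ phases.* The step after a history $\alpha$ with $\alpha_*=u$ contributes
$$w(\alpha)\sum_xq(u,x)z(u,x)H(\alpha,x)=w(\alpha)\sum_{x,x'}q(u,x)q(u,x')z(u,x)\big(H(\alpha,x)-H(\alpha,x')\big).$$
This is at most $2w(\alpha)D(\alpha)$ in absolute value. A heavy step satisfies $1\le(2n/b)\pi_\xi(u)$. Applying Lemma 3.2 to the walk after $\xi$, the heavy steps of the phase starting at $\xi$ contribute at most
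$$w(\xi)\,\frac{4n}b\,H(\xi)\Big(2+\ln\frac1{H(\xi)}\Big)\le w(\xi)\,\frac{4n}b\Big((2+\ln n)H(\xi)+\frac1n\Big).$$
Here we used $y\ln(1/(ny))\le1/n$.

For each $j$, the possible starting histories of phase $j$ are mutually exclusive. Hence $\sum_\xi w(\xi)\le1$ and $\sum_\xi w(\xi)H(\xi)\le f$. The heavy steps thus contribute at most $(4nJ/b)(2+\ln n)(f+1/n)$ in total.

By the choice of $b$, both $\sqrt{Jb\ln n}$ and $(nJ/b)\ln n$ are $O(n^{1/3}\ln^{4/3}n)$. ∎

*Proof of Theorem 3.1 for TLT.* At a point of the segment, put $z=\dot q/(2\delta q)$, with $z=0$ where $q=0$. By (1), $|z|\le1$. Also $z$ has mean zero, because $\sum_x\dot q(u,x)=0$. Differentiating the weights of the successful runs gives $\dot f=2\delta\,\mathbb E[Z\mathbf 1_A]$. Summing Lemma 3.3 over $v\notin S$ yields
$$|\dot\sigma|\le\delta\cdot O(n^{1/3}\ln^{4/3}n)\,(\sigma+1)\le B\delta\sigma,$$
since $\sigma\ge1$. Integrating $\dot\sigma/\sigma$ over $t\in[0,1]$ finishes the proof. ∎

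### 3.3 The independent cascade model

Here classical arguments suffice, and we include them for completeness.

*Proof of Theorem 3.1 for TIC.* Sample the live edges for $\lambda$, and keep each of them independently with probability $e^{-\delta}$. An activated node has a live path from $S$ with at most $h$ edges, so it stays activated with probability at least $e^{-\delta h}$. By monotonicity,
$$\sigma(S,\lambda')\ge\sigma(S,e^{-\delta}p_\lambda)\ge e^{-\delta h}\sigma(S,\lambda).$$
Exchanging $\lambda$ and $\lambda'$ gives the bound $h\delta$.

For the second bound, reveal the cascade by repeatedly examining the first unexamined edge from an active node to an inactive one. Fewer than $n$ examined edges are live. Give an examined edge with parameter $p$ the score $z=\dot p/(2\delta p)$ if it is live, and $z=-\dot p/(2\delta(1-p))$ otherwise. Let $Z$ be the total score and $Y$ the number of activated nodes. Then $\dot\sigma=2\delta\,\mathbb E[YZ]$.

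Conditionally on the past, $\mathbb Ez=0$. By (1), $|z|\le1$ and $\mathbb Ez^2\le\min\{p,1-p\}/\max\{p,1-p\}\le2p$. For $|a|\le1/4$ it follows that
$$\mathbb E\,e^{az-4a^2\mathbf 1_{\rm live}}\le1+2a^2p-p\,e^{-1/4}\big(1-e^{-4a^2}\big)\le1,$$
because $1-e^{-4a^2}\ge3.5a^2$. Hence $\mathbb Ee^{aZ}\le e^{4a^2n}$. Jensen's inequality under the density $Y/\sigma\le n$ gives
$$a\,\mathbb E[YZ]/\sigma\le\ln n+4a^2n.$$
Taking $a=\pm\frac14\sqrt{(\ln n)/n}$ yields $|\dot\sigma|/\sigma\le10\delta\sqrt{n\ln n}$, and we integrate as before. ∎

## 4 Preprocessing Based Algorithm

Like BTS, our algorithm rounds an item to a landmark and returns a stored seed set. Its landmarks, however, are entire mixtures. Given $\varepsilon\in(0,1/2)$ and $s$, let
$$\delta=\frac{\varepsilon}{8B},\qquad L=\Big\lceil\frac1\delta\ln\frac{16sn^3}\varepsilon\Big\rceil,\qquad\Gamma=\{0\}\cup\{e^{-j\delta}:j=0,\dots,L\}.$$
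Let $\Lambda$ consist of the vectors in $\Gamma^d$ that have at most $s$ nonzero entries and at least one entry equal to $1$.

**Algorithm 1: Mixture Landmark Selection (MLS).**

*Preprocessing.* For each $x\in\Lambda$, compute and store a $(1-1/e-\varepsilon/2)$-approximate seed set $S_x$ for the item $x/\|x\|_1$. Allow failure probability $1/(n|\Lambda|)$ for each.

*Online processing of $\lambda$.*
1. For each nonzero coordinate, round $\lambda_i/\max_j\lambda_j$ down to an element $x_i$ of $\Gamma$. All other $x_i$ are $0$.
2. Return $S_x$.

**Theorem 4.1.** *On every TIC or TLT network and for every budget $k$, with probability at least $1-1/n$, MLS returns a $(1-1/e-\varepsilon)$-approximate seed set for every $s$-sparse item. Its online time is $O(s+k)$. The number of stored sets, which is also the number of offline influence maximization calls, is at most*
$$s\binom ds\Big(O\Big(\frac B\varepsilon\log\frac{sn}\varepsilon\Big)\Big)^{s-1}.$$

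*Proof.* We have $|\Lambda|\le s\binom ds(L+2)^{s-1}$. A query takes at most $s$ roundings, one lookup with a key of $O(s)$ words, and the output of $k$ seeds. By a union bound, all offline calls succeed with probability at least $1-1/n$. Assume that they do.

Let $\lambda'$ be obtained from $\lambda$ by setting the coordinates with $x_i=0$ to zero and renormalizing. The deleted mass is at most $se^{-L\delta}$, so $\|\lambda-\lambda'\|_1\le\varepsilon/(8n^3)$.

In either model, the live-edge graph results from at most $n^2$ independent choices. The law of each choice changes by at most $\|\lambda-\lambda'\|_1$ in total variation. Therefore $|\sigma(S,\lambda)-\sigma(S,\lambda')|\le\varepsilon/8$ for every $S$. Since $\sigma\ge1$, the same bound holds for the logarithms.

Let $\hat\lambda=x/\|x\|_1$. Rounding multiplies each surviving coordinate, and hence their sum, by a factor in $[e^{-\delta},1]$. So $\hat\lambda$ and $\lambda'$ are $\delta$-close. By Theorem 3.1,
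$$|\ln\sigma(S,\lambda)-\ln\sigma(S,\hat\lambda)|\le\varepsilon/8+B\delta=\varepsilon/4\qquad\text{for every }S.$$
If $S^*$ is optimal for $\lambda$, then
$$\sigma(S_x,\lambda)\ge e^{-\varepsilon/4}\Big(1-\frac1e-\frac\varepsilon2\Big)\sigma(S^*,\hat\lambda)\ge e^{-\varepsilon/2}\Big(1-\frac1e-\frac\varepsilon2\Big)\sigma(S^*,\lambda)\ge\Big(1-\frac1e-\varepsilon\Big)\sigma(S^*,\lambda).\qquad∎$$

For TIC, exceeding $1-1/e$ by a constant is NP-hard even with one topic [2, 20]. Small $s$ is the case of practical interest, since no item in the Flixster data of [1] has more than four topics. For fixed $d$ and $\varepsilon$, the TLT table has $\tilde O(n^{1/3})$ sets when $s=2$ and $\tilde O(n)$ sets when $s=4$.

## 5 Lower Bounds

### 5.1 Detectors

Consider an acyclic graph whose edge parameters are affine functions of a variable $t$ and are admissible for all $t\in[0,1]$. Suppose it has *inputs* $u_0,\dots,u_{K-1}$ of in-degree zero and an *output* $o$. For $0<\zeta\le1/2$, call it a *$(K,\zeta)$-detector* if the following holds whenever $t=j/K$ with $j\in\{0,\dots,K-1\}$:

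- $u_j$ activates $o$ with probability at least $1/2$;
- each other input activates $o$ with probability at most $\zeta$.

A detector can be *driven* by any form $t=\sum_ia_i\lambda_i$ with all $a_i\in[0,1]$. To do so, let $p_i$ be its parameters at $t=a_i$.

**Lemma 5.1.** *For every power of two $K\ge2$, the linear threshold model has a $(K,\zeta)$-detector with $O(K^3\log^2(1/\zeta))$ nodes.*

*Proof.* We first describe a program that flips a coin with heads probability $t=j/K$ and finds the bits of $j$, least significant first. For $0\le i<\log_2K$, let
$$K_i=K/2^{i+1},\qquad g_i=i+\lceil\ln(4/\zeta)\rceil,\qquad P_i=8g_iK_i .$$
Stage $i$ makes $P_iK_i$ flips and counts heads modulo $P_i$. The expected number of heads is $P_ij/2^{i+1}$. Modulo $P_i$, this equals
$$P_i\,\frac{j\bmod2^i}{2^{i+1}}+\frac{P_i}2\cdot(\text{bit $i$ of $j$}).$$
Using the bits already found, the program chooses the value of bit $i$ for which this number is cyclically nearest to the count.

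If the earlier bits are correct, an error requires a deviation of at least $P_i/4$. By Hoeffding's inequality, this has probability at most $2e^{-P_i/(8K_i)}=2e^{-g_i}$. The total error probability is therefore at most $\zeta$.

A state in stage $i$ records the earlier bits, the number of flips made and the count. There are $2^iP_i^2K_i=8g_i^24^{-i}K^3$ such states, and so $O(K^3\log^2(1/\zeta))$ states in all.

Make each state a node. Give each nonfinal state an incoming edge of weight $t$ from its successor on heads, and one of weight $1-t$ from its successor on tails, merging parallel edges. Let $o$ be the initial state and let $u_{j'}$ be the final state with answer $j'$. The backward walk from $o$ executes the program. So $u_{j'}$ activates $o$ with exactly the probability that the program answers $j'$. ∎

**Lemma 5.2.** *For every $K\ge2$, the independent cascade model has a $(K,\zeta)$-detector of depth $O(K/\zeta)$ with $O(K^4\zeta^{-1}\log(K/\zeta))$ nodes.*

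*Proof.* Let $T=\lceil54K/\zeta\rceil$, $U=3K\lceil\ln(8T)\rceil$ and $W=6KU$. A *filter with rate $\mu\in[0,3]$* has an entry, an exit, and layers $0,\dots,T$ of $W$ nodes each. Its edges are as follows.

- Edges of probability $1$ lead from the entry to $9K$ nodes of layer $0$.
- Every node of a layer has an edge of probability $\mu/W$ to every node of the next layer.
- Edges of probability $1$ lead from layer $T$ to the exit.

Activate the entry, and let $X_i$ be the number of activated nodes in layer $i$.

Suppose $\mu\le1$. Then $X_i$ is dominated by a branching process with $9K$ ancestors and offspring law $\mathrm{Bin}(W,1/W)$. Let $y_i$ be the probability that one ancestor has descendants in generation $i$. Bonferroni's inequality gives
$$y_{i+1}=1-(1-y_i/W)^W\le y_i-y_i^2/3+y_i^3/6\le y_i-y_i^2/6.$$
Hence $1/y_{i+1}\ge1/y_i+1/6$, and the exit is activated with probability at most $9K\cdot6/T\le\zeta$.

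Suppose instead $\mu=1+1/K$, and put $\theta=1/(3K)$. Given $X_i=x$, the variable $X_{i+1}$ has law $\mathrm{Bin}(W,1-(1-\mu/W)^x)$. If $x\le U$, then $\mu x/W\le\theta$. Using $1-e^{-y}\ge y/(1+y)$ twice, and then $\mu=1+3\theta\ge(1+\theta)^2$, we get
$$\mathbb E\big[e^{-\theta X_{i+1}}\mid X_i=x\big]\le\exp\Big(-\frac{\mu\theta x}{(1+\theta)^2}\Big)\le e^{-\theta x}.$$
For $x>U$, the left side is at most $e^{-\theta U}$ by monotonicity. Therefore
$$\Pr[X_T=0]\le\mathbb Ee^{-\theta X_T}\le e^{-3}+Te^{-\theta U}\le e^{-3}+1/8<1/4.$$

Now connect each $u_j$ to $o$ through two private filters in series, with rates $1+1/K+(t-j/K)$ and $1+1/K-(t-j/K)$. At $t=j/K$, both filters are crossed with probability at least $9/16$. At any other multiple of $1/K$, one of the two rates is at most $1$. ∎

Since any node may be a seed, we must make internal nodes unattractive. Take a graph with $N$ nodes, some *roots* of in-degree zero, and an output $o$. Its *$Q$-fold amplification* consists of $Q$ copies that share only the roots. Each copy of $o$ receives edges of parameter $1$ to its own $R=QN$ new leaves. The result has at most $2Q^2N$ nodes, of which at most $R$ are not new leaves. This gives two properties.

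- **(A1)** A root that activates $o$ with probability $\phi$ in the original graph has spread between $\phi QR$ and $\phi QR+R$.
- **(A2)** Every other node reaches only one copy and has spread at most $2R$.

### 5.2 The number of stored seed sets

A *$\kappa$-cover* is a family of seed sets that contains a $\kappa$-approximate set for every item. Any algorithm with ratio $\kappa$ that answers by returning a stored set must store a $\kappa$-cover, however its landmarks are chosen.

**Theorem 5.3.** *Fix $d=s\ge2$, $\kappa\in(0,1]$ and a budget $k\ge8(s-1)/\kappa$. The implied constants below depend only on these parameters.*

*(a) For every large $n$, there is a TLT network with $n$ nodes on which every $\kappa$-cover has $\Omega(n^{(s-1)/3})$ sets.*

*(b) For every large $h$, there is a TIC network of depth at most $h$ with $O(h^4\log h)$ nodes on which every $\kappa$-cover has $\Omega(h^{s-1})$ sets.*

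*Proof.* Let $r=s-1$ and $Q=\lceil8/\kappa\rceil$. Let $K$ be a large power of two, and put $M=\lfloor K/(rk^{r-1})\rfloor$.

To each $x\in\{0,\dots,M-1\}^r$ associate the item with $\lambda_i=x_i/(rM)$ for $i\le r$ and the remaining mass on topic $s$. For $a\in[k]$, put
$$\ell_a(x)=\sum_{i=1}^ra^{i-1}x_i\in\{0,\dots,K-1\},\qquad t_a=\sum_{i=1}^r\frac{rMa^{i-1}}K\,\lambda_i .$$
The coefficients of $t_a$ lie in $[0,1]$, and $t_a=\ell_a(x)/K$ at the item of $x$.

The network has $k$ disjoint components. Component $a$ is the $Q$-fold amplification of a $(K,1/Q)$-detector driven by $t_a$, with the inputs as roots. Call input number $\ell_a(x)$ of component $a$ *good for $x$*.

By (A1) and (A2), at the item of $x$ each good node has spread between $QR/2$ and $2QR$, and every other node has spread at most $2R$. The $k$ good nodes lie in different components, so together they have spread at least $kQR/2$. A $\kappa$-approximate set with $g$ good nodes must therefore satisfy
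$$2QRg+2Rk\ge\kappa kQR/2.$$
This gives $g\ge\kappa k/4-k/Q\ge\kappa k/8\ge r$.

Any $r$ good nodes specify $\ell_a(x)$ for $r$ distinct values of $a$. These values determine $x$, since $\ell_a(x)$ is a polynomial in $a$ of degree less than $r$. One seed set thus serves at most $\binom kr$ of the $M^r$ items. So every $\kappa$-cover has at least $M^r/\binom kr=\Omega(K^r)$ sets.

For (a), use Lemma 5.1 with $K=\Theta(n^{1/3})$ and pad with isolated nodes. For (b), use Lemma 5.2 with $K=\Theta(h)$. ∎

Theorems 4.1 and 5.3 give all entries of the table in Section 1. Together they also show that the exponent $1/3$ in Theorem 3.1 cannot be lowered.

### 5.3 Arbitrary online algorithms

An algorithm may also assemble its answer online, as MIS does. For such algorithms we give a conditional bound.

The *Orthogonal Vectors (OV) hypothesis* says that for every $\nu>0$ there is a constant $c'$ with the following property. No randomized algorithm with running time $O(N^{2-\nu})$ decides whether two lists of $N$ vectors in $\{0,1\}^{\lfloor c'\log_2N\rfloor}$ contain an orthogonal pair, one vector from each list. It follows from the randomized Strong Exponential Time Hypothesis [19].

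**Theorem 5.4.** *Assume the OV hypothesis. For all $C\ge2$ and $\tau\in(0,1)$ there is a number of topics $d$ such that the following holds in both models, even for $k=1$. For no constant $\kappa>0$ can an algorithm with preprocessing time $O(n^C)$ and online time $O(n^{1-\tau})$ return a $\kappa$-approximate seed for each item with probability at least $2/3$.*

*Proof.* Take $c'$ for $\nu=\tau^2/(5C)$. Let $r=\lceil24c'C/\tau\rceil$ and $d=r+1$. Suppose that such an algorithm exists, and put $Q=\lceil2^{r+2}/\kappa\rceil$.

Given two lists, split the first into $\lceil N/g\rceil$ groups of at most $g=\lceil N^{1/(4C)}\rceil$ vectors. Let $K$ be the least power of two with $K\ge g^{\tau/6}$. After padding with zeros, each vector consists of $r$ blocks of $\log_2K$ bits, which we identify with integers below $K$. A vector $x$ of the second list becomes the item with $\lambda_i=x_i/(2^rK)$ for $i\le r$ and the remaining mass on topic $d$.

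For a vector $y$ of the first list, take a root $o_0$ and $r$ detectors with parameters $(2^rK,1/(QK))$. Detector $i$ is driven by $\lambda_i$ and has output $o_i$. For each $j<K$ whose bits are orthogonal to those of $y_i$, add an edge of parameter $1$ from $o_{i-1}$ to input $j$ of detector $i$.

If $x$ and $y$ are orthogonal, then $o_0$ activates $o_r$ with probability at least $2^{-r}$. Otherwise, input $x_i$ is unattached in some detector $i$. A union bound over the other inputs of that detector then bounds the probability by $1/Q$.

The network of a group is the disjoint union of the $Q$-fold amplifications of these graphs, each with output $o_r$. By (A1) and (A2), roots of vectors orthogonal to $x$ have spread at least $4R/\kappa$, and all other nodes have spread at most $2R$. So a $\kappa$-approximate seed identifies an orthogonal vector whenever the group has one. We query every $x$ against every group and check each answer directly.

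By Lemmas 5.1 and 5.2, each network has $n=O(gK^6)=O(g^{1+\tau})$ nodes. Building and preprocessing all networks takes time $O(Ng^{2C})=O(N^{3/2})$. The queries take time
$$O\big((N^2/g)\,g^{1-\tau^2}\log N\big)=O\big(N^{2-\tau^2/(4C)}\log N\big).$$
The total is $O(N^{2-\nu})$, which contradicts the hypothesis. ∎

## 6 Related Work

Kempe, Kleinberg and Tardos [2] formulated influence maximization in the two models, and Barbieri, Bonchi and Manco [3] introduced their topic-aware versions. The closest work to ours is [1], from which we take the problem and the idea of rounding to landmarks.

Aslay et al. [4] index seed sets for selected mixtures and aggregate the nearby ones, and they evaluate the quality empirically. S. Chen et al. [5] use precomputed topic samples and prove approximation guarantees. Their guarantees concern the maximum influence arborescence surrogate for the spread, and their queries may still compute on the graph. Seddighin [8] and Zhang [9] solve a single independent cascade instance in nearly linear time for every budget. These algorithms can replace [7] in our TIC preprocessing, but running them for each item takes time that grows with the graph.

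Chen et al. [6] proved that increasing cascade probabilities by a factor of at most $1+\delta$ increases the spread by a factor of at most $(1+\delta)^n$. Our depth bound is a simple variant of this. They, and He and Kempe [12], use percolation thresholds to exhibit instability, and Lemma 5.2 uses the same phenomenon quantitatively. The square-root argument in Section 3.3 is a relative-error form of the inequalities of Moore and Shannon [13] and O'Donnell and Servedio [14].

Geometric grids and small covering families of solutions are standard in parametric and multiobjective optimization [10, 11]. The usual analysis there uses linear dependence of the objective on the weights, which influence spread does not have.

Lemma 3.2 combines two classical tools. One is the exchange of path tails, which Fomin [15] used together with loop erasure. The other is the product formula for loop-erased walks [16]. The exponent $1/3$ also appears in the work of Braverman, Garg and Zamir [17], as the threshold for distinguishing coin biases with read-once branching programs of small width. Our setting requires relative error for rare events on graphs with cycles, where the walk depends on its whole past.

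Reading the least significant bit first, as in Lemma 5.1, follows Kitaev's phase estimation [18]. The grouping step in Theorem 5.4 is standard in fine-grained complexity; see, for example, [21].

## 7 Future Work

The main open question is the table size for TIC in terms of $n$ alone, where the exponent per additional topic lies between $1/4$ and $1/2$. We have not optimized the logarithmic factors or the dependence on $\varepsilon$. Our results are worst-case bounds, and we have not tested MLS on data. It would be useful to select landmarks adaptively, so that networks far from a percolation threshold get smaller tables with the same guarantee.
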